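\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\Sur}{\operatorname{Sur}}
\newcommand{\cok}{\operatorname{cok}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title[Cokernels of random regular graphs]{Cokernels of random $r$-regular graphs:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fix $r\geq 3$. Nguyen and Wood found the limiting distribution of the cokernel of a sum of $r$ independent uniform permutation matrices, at any finite set of primes not dividing $r$. They did the same for a union of $r$ independent uniform perfect matchings, at any finite set of odd primes not dividing $r$. We give one short proof of both theorems, without the mixing theorems of M\'esz\'aros. We compute the moments from scratch as a character sum, whose main terms are indexed by Lagrangian subgroups and whose other terms are bounded by three elementary lemmas on random matchings. As in the original proof, Wood's theorem on the moment problem then identifies the distributions.
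\end{abstract}

\maketitle

\section{Introduction}

Whether a random integer matrix is invertible has been a basic question of combinatorial random matrix theory since Koml\'os \cite{Kom67} treated matrices with independent uniform $0,1$ entries. An $n\times n$ integer matrix $A$ is invertible over $\R$ exactly when its cokernel $\Z^n/A\Z^n$ is finite, so a finer question is which group the cokernel is. For independent entries that are not too concentrated modulo any prime, Wood \cite{Woo19} showed that the Sylow subgroups of the cokernel follow, in the limit, the distributions of Cohen and Lenstra \cite{CL84}.

The adjacency matrix of a random regular directed graph has dependent entries, and for fixed degree it is very sparse. Its asymptotic nonsingularity was shown in ranges of growing degree by Cook \cite{Coo17} and by Litvak, Lytova, Tikhomirov, Tomczak-Jaegermann and Youssef \cite{LLTTY17}, and for fixed degree at least $3$ by Huang \cite{Hua21}. M\'esz\'aros \cite{Mes20} found the limiting distribution of the Sylow subgroups of the sandpile group. Building on his work, Nguyen and Wood proved the following.

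\begin{theorem}[{\cite[Theorem 1.3]{NW18}}]\label{T:dir}
Fix $r\geq 3$, and let $D_n$ be a sum of $r$ independent, uniformly distributed $n\times n$ permutation matrices. Let $P$ be a finite set of primes, none dividing $r$, and let $V$ be a finite abelian group whose order has all its prime factors in $P$. Then
\begin{equation}\label{E:dir}
\lim_{n\to\infty}\P\Big(\cok D_n\otimes\prod_{p\in P}\Z_p\simeq V\Big)
=\frac{1}{|\Aut(V)|}\prod_{p\in P}\prod_{k\geq 1}(1-p^{-k}).
\end{equation}
\end{theorem}

We turn to symmetric matrices. Here the expected distribution is the one proposed by Clancy, Leake and Payne \cite{CLP15}, and established by Wood \cite{Woo17} for sandpile groups of dense Erd\H{o}s--R\'enyi graphs. The singularity question for undirected regular graphs was raised by Costello and Vu \cite{CV08} and answered for fixed degree at least $3$ in \cite{Mes20,NW18,Hua21}. A recent preprint of Lei \cite{Lei26} gives an asymptotic expansion of the singularity probability. For the cokernel, Nguyen and Wood proved the following.

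\begin{theorem}[{\cite[Theorem 1.5]{NW18}}]\label{T:sym}
Fix $r\geq 3$. For even $n$, let $C_n$ be the sum of the adjacency matrices of $r$ independent, uniformly distributed perfect matchings of $\{1,\dots,n\}$. Let $P$ be a finite set of odd primes, none dividing $r$, and let $V$ be a finite abelian group whose order has all its prime factors in $P$. Then
\begin{equation}\label{E:sym}
\lim_{\substack{n\to\infty\\ n\text{ even}}}\P\Big(\cok C_n\otimes\prod_{p\in P}\Z_p\simeq V\Big)
=\frac{N(V)}{|V||\Aut(V)|}\prod_{p\in P}\prod_{k\geq 0}(1-p^{-2k-1}),
\end{equation}
where $N(V)$ is the number of symmetric, bilinear, perfect pairings $V\times V\to\C^*$.
\end{theorem}

In this note we give a short proof of Theorems~\ref{T:dir} and~\ref{T:sym}. By a general theorem of Wood, it is enough to find the moments $\E|\Sur(\cok A_n,V)|$ for $A_n=D_n$ or $C_n$. In \cite{NW18} these are deduced from the mixing theorems of M\'esz\'aros \cite[Theorems 1.5 and 1.6]{Mes20}, which carry the difficulty. M\'esz\'aros sorts the vectors $q\in V^n$ by the frequencies of their entries. For typical $q$ he compares sums of multinomial expressions over lattice points in affine subspaces. The atypical $q$ need a separate analysis, and the undirected model needs further modifications. Huang \cite{Hua21} treats $V=\Z/p\Z$ in the configuration model by a local central limit theorem and a large deviation estimate (see also \cite{NP23}). We know of no earlier proof of either theorem that avoids the mixing theorems.

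We do not estimate $\P(qA_n=0)$ for individual $q$. Since the $r$ summands of $A_n$ are independent, Fourier inversion gives
\[
\E|\Hom(\cok A_n,V)|=|V|^{-n}\sum_{q,\xi}\varphi(q,\xi)^r,
\]
where $\xi$ runs over the characters of $V^n$ and $\varphi$ involves only one random matching. The main idea is to view $(q,\xi)$ as a single vector with entries in $V\oplus V^*$, a group with a natural symmetric pairing. If the entries lie in one coset of a suitable Lagrangian subgroup $L$, then $\varphi$ is explicit, and these vectors give the main term. Far from all such vectors, switching pairs of edges shows that $\varphi$ is exponentially small. Near them, we use that the phase defining $\varphi$ is affine along $L^n$, so that a fourth moment of $\varphi$ is bounded by the probability that a small set of vertices fails to expand. No local limit theorem or entropy inequality is needed, and the argument covers both models and all finite abelian $V$ at once.

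Several ingredients have precedents. Computing cokernel moments by Fourier expansion is the method of \cite{Woo17,Woo19}, and in \cite{Woo17} the factor $|\wedge^2V|$ already comes from characters with no cancellation. Eberhard, Manners and Mrazovi\'c \cite{EMM19} (see also \cite{Ebe17}) studied sums of three random bijections through cubes of Fourier coefficients, playing Parseval's identity against pointwise bounds as we do in Lemmas~\ref{L:two} and~\ref{L:far}. Bounds that treat edges two at a time, as Lemma~\ref{L:far} does, appear in the work of Roos \cite{Roo19} on permanents and hafnians. The use of vertices with a unique neighbor in a small set is standard (see \cite{LLTTY17}), and the exposure count that ends the proof of Lemma~\ref{L:near} appears in essentially the same form in \cite[Lemma 2.1]{Lei26}. Our main terms resemble the cosets of isotropic subspaces in the moment computations of Heath-Brown \cite{HB94} and Fouvry and Kl\"uners \cite{FK07}.

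Section~\ref{S:mom} computes the moments and is self-contained. Sections~\ref{S:sym} and~\ref{S:dir} deduce the two theorems. They quote only Wood's theorem on the moment problem and the known total masses and moments of the two limiting distributions. These facts do not involve regular graphs, and \cite{NW18} relies on them too. Sections~\ref{S:ns} and~\ref{S:bad} recover the asymptotic nonsingularity of $C_n$ and $D_n$, and the moments of $\cok D_n$ at primes dividing $r$.

\subsection{Notation}
The symbols $\Hom$, $\Sur$ and $\Aut$ denote sets of homomorphisms, surjective homomorphisms and automorphisms, $\Z_p$ is the ring of $p$-adic integers, and $\cok A=\Z^n/A\Z^n$. For an abelian group $G$, we put $G[r]=\{g\in G: rg=0\}$, and $\wedge^2G$ is $G\otimes G$ modulo the subgroup generated by all $g\otimes g$. Probability and expectation are $\P$ and $\E$, and $e(t)=\exp(2\pi i t)$ for $t\in\R/\Z$.

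For a finite abelian group $V$, let $V^*=\Hom(V,\R/\Z)$. For a subgroup $H\leq V$, let $H^0\leq V^*$ consist of the characters that vanish on $H$. Then $V^*/H^0=H^*$, and $H$ is the common kernel of the elements of $H^0$. We regard $V$ and $V^*$ as subgroups of $W=V\oplus V^*$, which carries the perfect symmetric pairing
\[
\langle (v,\chi),(v',\chi')\rangle=\chi(v')+\chi'(v).
\]
For $U\leq W$, the orthogonal complement satisfies $|U||U^\perp|=|W|$ and $U^{\perp\perp}=U$, and $\perp$ exchanges sums and intersections. A subgroup $L\leq W$ is \emph{Lagrangian} if $L=L^\perp$, or equivalently if $\langle L,L\rangle=0$ and $|L|=|V|$. For example, $H\oplus H^0$ is Lagrangian for every $H\leq V$. Implied constants depend only on $V$.

\section{Moments of the cokernels}\label{S:mom}

Fix a finite abelian group $V$. In the \emph{undirected case}, $n$ is even, $A_n=C_n$, and $\cL$ is the set of all Lagrangian subgroups of $W$. In the \emph{directed case}, $A_n=D_n$ and $\cL=\{H\oplus H^0: H\leq V\}$. In this section we prove the following.

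\begin{theorem}\label{T:mom}
In both cases, for every $r\geq 3$,
\[
\E|\Hom(\cok A_n,V)|=\sum_{L\in\cL}\ \sum_{(v,\chi)\in (W/L)[r]} e\big(rn\,\chi(v)\big)+O(n^{-1/2}),
\]
and each summand is independent of the representative $(v,\chi)\in W$. In particular, if $r$ is prime to $|V|$, then $\E|\Hom(\cok A_n,V)|=|\cL|+O(n^{-1/2})$.
\end{theorem}

Let $M$ be a uniform perfect matching of the complete graph $K_n$ in the undirected case, and of the complete bipartite graph $K_{n,n}$ in the directed case. Write $\Omega$ for the vertex set and $Mx$ for the partner of a vertex $x$. For $K_{n,n}$ let $\Omega_1,\Omega_2$ be the two sides, and for $K_n$ let $\Omega_1=\Omega_2=\Omega$. Let $\Pi_M$ be the $n\times n$ matrix whose $(i,j)$ entry is $1$ if the $i$th vertex of $\Omega_1$ is matched to the $j$th vertex of $\Omega_2$, and is $0$ otherwise. Then $A_n$ is a sum of $r$ independent copies of $\Pi_M$.

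A vector $z\in W^n$, with entries $z_i=(q_i,\xi_i)$, gives each vertex $x$ a \emph{label} $z(x)\in W$. In the undirected case the $i$th vertex has label $z_i$. In the directed case the $i$th vertex of $\Omega_1$ has label $q_i\in V$, and the $i$th vertex of $\Omega_2$ has label $\xi_i\in V^*$. In both cases we put
\[
F_M(z)=\sum_{j=1}^n\xi_j\big((q\Pi_M)_j\big)=\sum_{\{x,x'\}\in M}\langle z(x),z(x')\rangle,
\qquad \varphi(z)=\E\, e(F_M(z)).
\]
Homomorphisms $\cok A_n\to V$ correspond to row vectors $q\in V^n$ with $qA_n=0$. So orthogonality of characters and independence give
\begin{equation}\label{E:fourier}
\E|\Hom(\cok A_n,V)|=\sum_{q\in V^n}\P(qA_n=0)=|V|^{-n}\sum_{z\in W^n}\varphi(z)^r.
\end{equation}

Let $L\in\cL$. A vector $y$ lies in $L^n$ if and only if all of its labels lie in $L$. Since $\langle L,L\rangle=0$, we have
\begin{equation}\label{E:affine}
F_M(u+y)=F_M(u)+\sum_{x\in\Omega}\langle y(x),u(Mx)\rangle\qquad(u\in W^n,\ y\in L^n).
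\end{equation}
A \emph{flat} is a set $X=(w+L)^n=\bw+L^n$, where $L\in\cL$, $w\in W$ and $\bw=(w,\dots,w)$. There are $O(1)$ flats, each with $|V|^n$ elements. We define
\[
S_X(z)=\{x\in\Omega: z(x)-\bw(x)\notin L\},\qquad d(z,X)=|S_X(z)|.
\]
These depend only on $X$ and the coset $z+L^n$, and $d(z,X)=0$ exactly when $z\in X$.

We need three estimates for $\varphi$. The first is a crude bound on its mean square.

\begin{lemma}\label{L:two}
We have $|V|^{-n}\sum_{z\in W^n}|\varphi(z)|^2\leq (n+1)^{|V|^2}$.
\end{lemma}

\begin{proof}
Let $M'$ be an independent copy of $M$. Summing over $\xi$ shows that the left side is the expected number of $q\in V^n$ with $q\Pi_M=q\Pi_{M'}$. This equation says that $Mx$ and $M'x$ carry equal entries of $q$ for every $x\in\Omega_2$. The union of $M$ and $M'$ consists of some number $\kappa$ of disjoint even cycles, where a common edge counts as a cycle. On each cycle, the entries of a solution $q$ are determined by at most two of them. So there are at most $t^\kappa$ solutions, where $t=|V|^2$.

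Fix $M$, and reveal $M'$ by repeatedly choosing the partner of the first vertex $x$ not yet matched in $M'$. In the union of $M$ and the revealed edges, $x$ is an end of a path, and a cycle is closed only if $x$ is matched to the other end. When $j$ edges remain to be revealed, $x$ has at least $j$ equally likely partners, so this has conditional probability at most $1/j$. Hence
\[
\E\, t^\kappa\leq\prod_{j=1}^n(1+t/j)\leq\prod_{j=1}^n(1+1/j)^t=(n+1)^t.\qedhere
\]
\end{proof}

Next we show that $\varphi$ is exponentially small far from the flats.

\begin{lemma}\label{L:far}
For each $0<\delta\leq 1$ there is $c=c(V,\delta)>0$ such that $|\varphi(z)|\leq 3\exp(-cn)$ whenever $d(z,X)>\delta n$ for every flat $X$.
\end{lemma}

\begin{proof}
Put $\eps=\delta/(2|W|)$. For $i=1,2$, let $T_i$ be the set of labels that $z$ gives to at least $\eps n$ vertices of $\Omega_i$. Then $T_i$ is nonempty, and at most $\delta n/2$ vertices of $\Omega_i$ have a label outside $T_i$. Let $U_i$ be the subgroup generated by the differences of elements of $T_i$.

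Suppose that $\langle U_1,U_2\rangle=0$. Then $U_1\subseteq U_1^\perp$, because $U_1=U_2$ in the undirected case and $U_1\leq V$ in the directed case. Hence $L=U_1+(U_1^\perp\cap V^*)$ satisfies
\[
L^\perp=U_1^\perp\cap(U_1+V^*)=U_1+(U_1^\perp\cap V^*)=L.
\]
In the directed case $L=U_1\oplus U_1^0$ and $U_2\leq U_1^0$. So in both cases $L$ belongs to $\cL$ and contains $U_1$ and $U_2$. Take $w\in T_1$ in the undirected case and $w\in T_1+T_2$ in the directed case. Then $d(z,(w+L)^n)\leq\delta n$, contrary to the hypothesis.

Thus there are $a,a'\in T_1$ and $b,b'\in T_2$ with $\theta=\langle a-a',b-b'\rangle\neq 0$. As $|W|\theta=0$, we have $|1+e(\theta)|/2\leq\rho$, where $\rho=\cos(\pi/|W|)<1$.

Now generate $M$ as follows. Draw $m=\lfloor\eps n/8\rfloor$ quadruples $(x_1,x_1',x_2,x_2')$, with $x_i,x_i'\in\Omega_i$, choosing each vertex uniformly from those of its side not yet drawn. For each quadruple, toss a fair coin to choose between the edges $x_1x_2,\,x_1'x_2'$ and the edges $x_1x_2',\,x_1'x_2$. Match the remaining vertices uniformly. The resulting matching is uniform, since its law is invariant under all permutations of $\Omega$ that preserve $\Omega_1$ and $\Omega_2$.

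Call a quadruple \emph{good} if its labels are $(a,a',b,b')$. At most $\eps n/2$ vertices are drawn in all, so each quadruple is good with probability at least $(\eps/2)^4$, conditionally on the earlier ones. Turning over the coin of a good quadruple changes $F_M(z)$ by $\pm\theta$. Let $g$ be the number of good quadruples. Averaging over the coins first, we get
\[
|\varphi(z)|\leq\E\,\rho^{g}\leq(1-\gamma)^m,\qquad\text{where }\gamma=(1-\rho)(\eps/2)^4.
\]
This proves the lemma with $c=\gamma\eps/8$.
\end{proof}

Near a flat, we bound $\varphi$ on average over each translate of the flat.

\begin{lemma}\label{L:near}
Let $X=(w+L)^n$ be a flat, and let $u\in W^n$ have $d(u,X)=k$ with $1\leq k\leq n/4$. Then
\[
|V|^{-n}\sum_{y\in L^n}|\varphi(u+y)|^4\leq(40k/n)^{2k}.
\]
\end{lemma}

\begin{proof}
Let $S=S_X(u)$. Take independent copies $M_1,\dots,M_4$ of $M$ and an independent uniform $y\in L^n$. The left side is the expectation of $e\big((F_{M_1}+F_{M_2}-F_{M_3}-F_{M_4})(u+y)\big)$. The labels $y(x)$ are independent. So for fixed matchings, \eqref{E:affine} shows that the average over $y$ has absolute value
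\[
\prod_{x\in\Omega}\big|\E_y\, e(\langle y(x),h_x\rangle)\big|,\qquad
h_x=u(M_1x)+u(M_2x)-u(M_3x)-u(M_4x).
\]
The factor at $x$ vanishes unless $h_x\in L$. In the undirected case this holds because $y(x)$ is uniform on $L=L^\perp$. In the directed case, with $L=H\oplus H^0$, it holds because either $y(x)$ is uniform on $H$ and $h_x\in V^*$, or $y(x)$ is uniform on $H^0$ and $h_x\in V$.

Replacing $u$ by $u-\bw$ does not change $h_x$. So if $M_jx\in S$ for exactly one $j$, then $h_x\notin L$. The left side is therefore at most the probability of the event $\mathcal{B}$ that no vertex $x$ has $M_jx\in S$ for exactly one $j$.

For $j=1,\dots,4$ in turn, reveal the edges of $M_j$ that meet $S$, at each step choosing the partner of the first vertex of $S$ not yet matched in $M_j$. There are at most $4k$ steps in all. Call a step a \emph{repeat} if the partner lies in $S$ or was the partner at an earlier step. The partner is uniform among at least $n-2k\geq n/2$ vertices, of which at most $5k$ give a repeat. So each step is a repeat with conditional probability at most $10k/n$.

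Suppose that $s$ steps give an edge inside $S$. These are repeats, and there are exactly $4k-2s$ other steps. On $\mathcal{B}$, every vertex outside $S$ that is reached is reached at least twice, so at least $2k-s$ of the other steps are repeats. Thus $\mathcal{B}$ forces at least $2k$ repeats, and a union bound over their positions gives
\[
\P(\mathcal{B})\leq\binom{4k}{2k}(10k/n)^{2k}\leq(40k/n)^{2k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:mom}]
Put $B=40^3(6|V|)^2$ and $\delta=1/(4B)$. We first show that the vectors lying in no flat contribute $O(n^{-1/2})$ to the right side of \eqref{E:fourier}. Since $|\varphi|\leq1$ and $r\geq3$, we may replace $\varphi^r$ by $|\varphi|^3$ for this purpose.

By Lemmas~\ref{L:two} and~\ref{L:far}, the vectors at distance more than $\delta n$ from every flat contribute at most $3\exp(-cn)(n+1)^{|V|^2}$.

Now fix a flat $X=(w+L)^n$. A coset $u+L^n$ is determined by the set $S_X(u)$ and the labels of $u$ on this set modulo $L$. So the vectors at distance $k\geq1$ from $X$ form at most $\binom{2n}{k}|V|^k\leq(6|V|n/k)^k$ cosets of $L^n$. For $k\leq\delta n$, Lemma~\ref{L:near} and H\"older's inequality show that the average of $|\varphi|^3$ on each of these cosets is at most $(40k/n)^{3k/2}$. Hence the vectors with $1\leq d(z,X)\leq\delta n$ contribute at most
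\[
\sum_{1\leq k\leq\delta n}(Bk/n)^{k/2}\leq\sum_{k\geq1}(Bk/n)^{1/2}\,2^{1-k}=O(n^{-1/2}).
\]
There are $O(1)$ flats, so this proves our claim.

It remains to sum over the union of the flats. Two distinct cosets in $W$ of size $|V|$ share at most $|V|/2$ elements, so two distinct flats share at most $2^{-n}|V|^n$ vectors. With an error $O(2^{-n})$, we may thus sum over each flat separately. Let $X=(w+L)^n$ with $w=(v,\chi)$. For $y\in L^n$, \eqref{E:affine} gives
\[
F_M(\bw+y)=n\chi(v)+\langle w,y_1+\dots+y_n\rangle,
\]
whatever $M$ is. Since $L=L^\perp$, it follows that
\[
|V|^{-n}\sum_{z\in X}\varphi(z)^r=
\begin{cases}
e(rn\,\chi(v))&\text{if } rw\in L,\\
0&\text{otherwise.}
\end{cases}
\]
The left side depends only on $X$, so the right side does not depend on the representative $w$. Summing over the flats gives the formula. If $r$ is prime to $|V|$, then $(W/L)[r]$ is trivial and each $L$ contributes $1$.
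\end{proof}

\section{Undirected graphs (symmetric matrices): proof of Theorem~\ref{T:sym}}\label{S:sym}

We use Wood's solution of the moment problem in the following form. A \emph{$P$-group} will mean a finite abelian group whose order has all its prime factors in $P$.

\begin{theorem}[{Wood \cite[Theorem 3.1]{Woo19}; see also \cite[Theorem 8.3]{Woo17}}]\label{T:wood}
Let $P$ be a finite set of primes, $G_n$ a sequence of random finitely generated abelian groups, and $Y$ a random $P$-group. Suppose that for every $P$-group $V$,
\[
\lim_{n\to\infty}\E|\Sur(G_n,V)|=\E|\Sur(Y,V)|\leq|\wedge^2V|.
\]
Then $\P(G_n\otimes\prod_{p\in P}\Z_p\simeq V)\to\P(Y\simeq V)$ for every $P$-group $V$.
\end{theorem}

The conclusion is stated in \cite{Woo19} for $G_n\otimes\Z/a\Z$ and $Y\otimes\Z/a\Z$. To get the form above, take $a=|V|\prod_{p\in P}p$. A finitely generated abelian group $G$ then has $G\otimes\Z/a\Z\simeq V$ if and only if $G\otimes\prod_{p\in P}\Z_p\simeq V$.

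\begin{proof}[Proof of Theorem~\ref{T:sym}]
Let $V$ be any $P$-group. We count the Lagrangian subgroups $L\leq W$ whose projection to $V$ is a given subgroup $H$. Such an $L$ has $L\cap V^*=L^\perp\cap V^*=H^0$. Since $V^*/H^0=H^*$, it follows that
\[
L=\{(v,\chi): v\in H,\ \chi|_H=\alpha(v,\cdot)\}
\]
for a unique bilinear map $\alpha:H\times H\to\R/\Z$. Conversely, each bilinear $\alpha$ defines in this way a subgroup of order $|H||H^0|=|V|$. This subgroup is Lagrangian exactly when $\alpha(v,v')+\alpha(v',v)=0$ for all $v,v'\in H$. As $|H|$ is odd, that is equivalent to $\alpha(v,v)=0$ for all $v\in H$, and there are $|\wedge^2H|$ such $\alpha$.

Sorting homomorphisms by their images and applying Theorem~\ref{T:mom}, we find
\[
\sum_{H\leq V}\E|\Sur(\cok C_n,H)|=|\cL|+O(n^{-1/2})=\sum_{H\leq V}|\wedge^2H|+O(n^{-1/2}).
\]
By induction on $|V|$,
\begin{equation}\label{E:symmom}
\E|\Sur(\cok C_n,V)|=|\wedge^2V|+O(n^{-1/2}).
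\end{equation}

For a prime $p$, give each isomorphism class of finite abelian $p$-groups $G$ with a symmetric, bilinear, perfect pairing $\psi$ the mass $\prod_{k\geq0}(1-p^{-2k-1})/(|G||\Aut(G,\psi)|)$. Clancy, Kaplan, Leake, Payne and Wood \cite[Section 3]{CKLPW15} showed that this is a probability measure, and that under it $\E|\Sur(G,V)|=|\wedge^2V|$ for every finite abelian $p$-group $V$. Let $Y$ be the product over $p\in P$ of independent groups with these laws. By the orbit-stabilizer theorem, $\P(Y\simeq V)$ is the right side of \eqref{E:sym}. The moments factor over the primes, so $\E|\Sur(Y,V)|=|\wedge^2V|$ for every $P$-group $V$. Now \eqref{E:symmom} and Theorem~\ref{T:wood}, applied along even $n$, finish the proof.
\end{proof}

\section{Directed graphs (non-symmetric matrices): proof of Theorem~\ref{T:dir}}\label{S:dir}

\begin{proof}[Proof of Theorem~\ref{T:dir}]
Let $V$ be any $P$-group. In the directed case $\cL$ has one element for each subgroup of $V$, so Theorem~\ref{T:mom} reads
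\[
\sum_{H\leq V}\E|\Sur(\cok D_n,H)|=\sum_{H\leq V}1+O(n^{-1/2}).
\]
By induction on $|V|$,
\begin{equation}\label{E:dirmom}
\E|\Sur(\cok D_n,V)|=1+O(n^{-1/2}).
\end{equation}
The right side of \eqref{E:dir} is the law of a random $P$-group $Y$ with $\E|\Sur(Y,V)|=1$ for every $P$-group $V$ (see \cite{CL84} or \cite[Lemma 3.2]{Woo19}). So Theorem~\ref{T:wood} applies and gives \eqref{E:dir}.
\end{proof}

\section{Invertibility over $\R$}\label{S:ns}

The moments also give a short proof of the following result of \cite{Hua21,Mes20,NW18}. The deduction is the one used by Huang and M\'esz\'aros, and it does not need Theorem~\ref{T:wood}.

\begin{corollary}
For fixed $r\geq3$, we have $\P(\det D_n=0)\to0$ as $n\to\infty$, and $\P(\det C_n=0)\to0$ as $n\to\infty$ through even values.
\end{corollary}

\begin{proof}
Let $A_n$ be either matrix, and let $p$ be an odd prime not dividing $r$. If $\det A_n=0$, then $\cok A_n$ has at least $p-1$ surjections onto $\Z/p\Z$. By \eqref{E:symmom} and \eqref{E:dirmom}, the expected number of such surjections tends to $1$. So $\limsup\P(\det A_n=0)\leq1/(p-1)$, and $p$ can be arbitrarily large.
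\end{proof}

For the passage from these models to uniform regular graphs by contiguity, we refer to \cite[Section 4]{NW18}.

\section{Primes dividing $r$}\label{S:bad}

Theorem~\ref{T:mom} does not require $|V|$ to be prime to $r$. In the directed case it gives the moments found in \cite[Corollary 5.2]{NW18}.

\begin{corollary}
For every $r\geq3$ and every finite abelian group $V$,
\[
\E|\Sur(\cok D_n,V)|=\sum_{v+H}|H[r]|+O(n^{-1/2}),
\]
where the sum is over all cosets $v+H$ of subgroups $H\leq V$ such that $v+H$ generates $V$, $rv\in H$ and $nrv\in rH$.
\end{corollary}

\begin{proof}
For $L=H\oplus H^0$, an element of $(W/L)[r]$ consists of a coset $v+H$ with $rv\in H$ and a character $\chi\in H^*[r]=(H/rH)^*$. Its term in Theorem~\ref{T:mom} is $e(\chi(nrv))$. The sum of these terms over $\chi$ is $|H/rH|=|H[r]|$ if $nrv\in rH$, and is $0$ otherwise. So the stated formula holds with $\Hom$ in place of $\Sur$ if we drop the condition that $v+H$ generates $V$. Now sort the homomorphisms by their images and the cosets by the subgroups they generate, and induct on $|V|$.
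\end{proof}

Nguyen and Wood observed that these moments can depend on the divisibility of $n$ by primes dividing $r$. In our calculation, this dependence comes from the factor $e(rn\,\chi(v))$, which is the value of $\varphi^r$ at a constant vector.

\end{document}
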